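# A Short Proof of Best-of-Both-Worlds Guarantees for Follow-the-Perturbed-Leader in the $m$-Set Semi-Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the regret analysis of Follow-the-Perturbed-Leader (FTPL) in $m$-set semi-bandits. Chen, Lee, Kim and Honda (2026) proved that FTPL with Fréchet or Pareto perturbations has adversarial regret $O(\sqrt{mdT})$ for every shape $\alpha>1$, and logarithmic stochastic regret for $\alpha=2$. We give a short, self-contained proof of these results and of their stochastic bounds for $\alpha\ne2$. The proof studies the probability of selecting a base-arm given the perturbations of the other base-arms. This random variable is an order statistic, and one inequality between its first two moments yields the adversarial bound. The stochastic bounds need only one further comparison and a union bound. The argument treats both distributions together and improves the horizon-independent term from $O(m^3d/\Delta)$ to $O(md/\Delta)$.

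## 1 Introduction

In the $m$-set semi-bandit problem, a learner repeatedly chooses $m$ of $d$ base-arms, observes their losses and pays their sum. The case $m=1$ is the multi-armed bandit (MAB) problem. Against an adversary, the minimax regret over $T$ rounds has order $\sqrt{mdT}$ for $m\le d/2$ (Audibert et al., 2014), whereas i.i.d. losses allow logarithmic regret. A policy that attains both rates without knowing the setting has a Best-of-Both-Worlds (BOBW) guarantee (Bubeck and Slivkins, 2012).

Follow-the-Regularized-Leader has such a guarantee (Zimmert et al., 2019), but it solves a convex program in every round. FTPL (Kalai and Vempala, 2005) only adds noise to the estimated losses and takes the best $m$ base-arms. Its analysis is harder because its selection probabilities are implicit. Honda et al. (2023) and Lee et al. (2024) proved BOBW guarantees for FTPL in the MAB problem. For $m$-sets, Zhan et al. (2025) obtained logarithmic stochastic regret with a nearly optimal adversarial bound. Chen et al. (2026) then obtained the optimal adversarial rate, and Chen and Honda (2026) extended the result to matroids.

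**Contribution of This Paper and Closely Related Work.** We reprove all three regret theorems of Chen et al. (2026), with the same policy, estimators and learning rates. Their proof has two long parts, and we replace both.

The first part bounds the stability term through a ratio of two integrals. They establish a weak monotonicity property of this ratio, apply it recursively to reach a family of smaller problems with equal losses, and estimate the resulting integrals separately for each distribution. Chen and Honda (2026) bound the reduced ratios by the $1/\alpha$-th power of a selection probability, but they keep the reduction. We need no reduction. If $P_i$ is the probability of selecting base-arm $i$ given the other perturbations, and $\sigma_i$ is the rank of its estimated loss, we show directly that
$$\mathbb E[P_i^2]\le\frac{2m}{\sigma_i}\,\mathbb E[P_i].$$
Hölder's inequality then gives the stability bound.

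The second part concerns the stochastic setting. Chen et al. (2026) define a favorable event for each distribution, import lower bounds from the MAB analysis, and control the joint update of the optimal base-arms by an exchange argument. We treat each base-arm separately, and our favorable event is simply that the suboptimal base-arms have total selection probability at most $1/4$. This also removes a factor $m^2$ from the term $O(m^3d/\Delta)$ that both 2026 papers give for $m$-sets.

Several ingredients come from earlier work:

- Conditioning on the other perturbations underlies the hazard-rate analysis of Abernethy et al. (2015).
- The regret decomposition is a be-the-leader inequality in the form stated by Zhan et al. (2025). They also absorb a stability term that is linear in the suboptimal selection probabilities, as we do.
- Bounding stability by ranks, and separating favorable from unfavorable rounds, follows Honda et al. (2023).
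- Integrating a bound on mean residual life to obtain a moment inequality is classical in reliability theory (Barlow and Proschan, 1975).
- The last step is the self-bounding technique (Zimmert and Seldin, 2021).

We prove each of these steps in the form needed, so no result of these papers is assumed.

## 2 Problem Setup

The action set is $\mathcal A=\{a\in\{0,1\}^d:\|a\|_1=m\}$. We assume $1\le m<d$, since the regret is zero for $m=d$. In round $t$, the environment fixes $\ell_t\in[0,1]^d$. The learner then chooses $a_t\in\mathcal A$ and sees $\ell_{t,i}$ whenever $a_{t,i}=1$. The pseudo-regret is
$$\mathcal R(T)=\mathbb E\Big[\sum_{t=1}^T\langle\ell_t,a_t-a^*\rangle\Big],\qquad a^*\in\arg\min_{a\in\mathcal A}\mathbb E\Big[\sum_{t=1}^T\langle\ell_t,a\rangle\Big].$$
We write $A^*=\{i:a_i^*=1\}$, and $\mathbb E_t$ for expectation given $\ell_t$ and all earlier rounds.

In the adversarial setting, $\ell_t$ may depend arbitrarily on the past. In the stochastic setting, the vectors $\ell_t$ are i.i.d. with mean $\mu$. There we put $\mu^*=\max_{i\in A^*}\mu_i$, $\Delta_j=\mu_j-\mu^*$ and $\Delta=\min_{j\notin A^*}\Delta_j$. If $a^*$ is unique, then $0<\Delta\le1$.

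### 2.1 Follow-the-Perturbed-Leader

Fix $\alpha>1$ and $c>0$. The perturbation distribution is one of
$$\text{Fréchet: } F(x)=e^{-x^{-\alpha}}\ \ (x>0),\qquad\quad \text{Pareto: } F(x)=1-x^{-\alpha}\ \ (x\ge1),$$
with $F=0$ elsewhere on $\mathbb R$. Let $f$ be the density and $G=1-F$ the tail function.

In round $t$, FTPL draws a fresh vector $r_t$ with i.i.d. coordinates from $F$ and plays
$$a_t=\arg\max_{a\in\mathcal A}\langle r_t-\eta_t\hat L_t,a\rangle,\qquad \hat L_t=\sum_{s<t}\hat\ell_s,\qquad \eta_t=\frac{c}{\sqrt t}\Big(\frac md\Big)^{\frac12-\frac1\alpha}.$$
The loss estimates $\hat\ell_s$ are defined in Section 2.2.

For fixed $\lambda\in\mathbb R^d$ and an independent perturbation vector $r$, we call $r_i-\lambda_i$ the *score* of base-arm $i$. The symbols $\mathbb P_r$ and $\mathbb E_r$ refer to $r$ alone. Scores are almost surely distinct, and $i$ is *selected* if its score is among the $m$ largest. Let $\phi_i(\lambda)>0$ be the probability of this event. Let $\sigma_i$ be the rank of $\lambda_i$ in increasing order, with ties broken arbitrarily.

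In round $t$ these notions refer to $\lambda=\eta_t\hat L_t$. In particular, $w_t:=\phi(\eta_t\hat L_t)=\mathbb E_t[a_t]$ and $\sum_i w_{t,i}=m$.

### 2.2 Geometric Resampling

For each played base-arm $i$, geometric resampling (GR; Neu and Bartók, 2016) draws fresh perturbation vectors until $i$ is selected again. Let $M_{t,i}$ be the number of draws.

Conditional geometric resampling (CGR; Chen et al., 2025, 2026) conditions these draws on an event that is necessary for selecting $i$. Let $\pi_{t,i}$ be the probability of that event. In Chen et al. (2026), the event is that $r_i$ is among the $m$ largest of $\{r_j:\sigma_j\le\sigma_i\}$, so $\pi_{t,i}=\min\{1,m/\sigma_i\}$. GR is the case $\pi_{t,i}=1$. Both methods set
$$\hat\ell_{t,i}=a_{t,i}\,\ell_{t,i}\,M_{t,i}/\pi_{t,i}.$$

Given the past, $\ell_t$ and $a_{t,i}=1$, the variable $M_{t,i}$ is geometric with parameter $p=w_{t,i}/\pi_{t,i}$. A geometric variable $M$ has mean $1/p$ and satisfies $\mathbb E[M^n]\le\mathbb E[M(M+1)\cdots(M+n-1)]=n!/p^n$. Hence
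$$\hat\ell_{t,i}\ge0,\qquad \mathbb E_t[\hat\ell_{t,i}]=\ell_{t,i},\qquad \mathbb E_t[\hat\ell_{t,i}^{\,n}]\le n!\,w_{t,i}^{1-n}\quad(n=1,2,\dots).\tag{1}$$
We use nothing else about the estimator. In particular, its coordinates may be dependent.

## 3 Regret Bounds

The following theorems hold for FTPL with either distribution and with either GR or CGR. Constants hidden in $O(\cdot)$ depend only on $\alpha$ and $c$, and they stay bounded as $\alpha\to2$.

**Theorem 1.** *In the adversarial setting, for every $\alpha>1$,*
$$\mathcal R(T)\le2C_0\sqrt{mdT},\qquad\text{where } C_0=\frac{\alpha}{\alpha-1}\Big(4\alpha c+\frac1c\Big).$$

For $\alpha=2$ the learning rate is $c/\sqrt t$, and the next theorem completes the BOBW guarantee.

**Theorem 2.** *In the stochastic setting with a unique optimal action, for $\alpha=2$,*
$$\mathcal R(T)\le O\Big(\sum_{j\notin A^*}\frac{\log T}{\Delta_j}\Big)+O\Big(\frac{md}{\Delta}\Big).$$

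The same proof covers the other shapes.

**Theorem 3.** *Let $\kappa=\frac{\alpha-2}{2(\alpha-1)}$ if $\alpha>2$, and $\kappa=1-\frac\alpha2$ if $1<\alpha<2$. In the stochastic setting with a unique optimal action,*
$$\mathcal R(T)\le O\Big(\frac1\kappa\sum_{j\notin A^*}\frac{(mT/d)^{\kappa}}{\Delta_j^{1-2\kappa}}\Big)+O\Big(\frac{md}{\Delta}\Big).$$

For $\alpha<2$ the leading term equals that of Chen et al. (2026). For $\alpha>2$ it has $(mT/d)^\kappa$ where they state the larger $(dT/m)^\kappa$. Their statement for $\alpha\neq2$ suppresses terms independent of $T$. These appear in their proof and include $m^{(2\alpha-1)/(\alpha-1)}d/\Delta$, which is at least $md/\Delta$.

## 4 Regret Analysis

This section proves Theorem 1, apart from the moment inequality in Lemma 7, which is proved in Section 5. Section 6 proves Theorems 2 and 3.

### 4.1 General Tools for Analysis

The next lemma is the only place where the two distributions are considered separately.

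**Lemma 4.** *The function $F$ is log-concave, $G(x)\le x^{-\alpha}$ for $x>0$, and $f\le\alpha G^{1+1/\alpha}$. Moreover,*
$$G(y)\le(1+x)^\alpha\,G(y+x)\qquad(y\in\mathbb R,\ x\ge0).\tag{2}$$

**Proof.** For Pareto, $F$ is concave on its support, where $G(x)=x^{-\alpha}$ and $f=\alpha G^{1+1/\alpha}$. This gives the first three claims.

For Fréchet, put $u=x^{-\alpha}$. Then $\log F(x)=-u$ is concave in $x>0$, and $G(x)=1-e^{-u}\le u$. Also $G(x)=2e^{-u/2}\sinh(u/2)\ge ue^{-u/2}$. Since $1+1/\alpha\le2$, we get $\alpha G(x)^{1+1/\alpha}\ge\alpha u^{1+1/\alpha}e^{-u}=f(x)$.

In both cases, the density bound says that $g=G^{-1/\alpha}$ is $1$-Lipschitz. As $g\ge1$, we have $g(y+x)\le g(y)+x\le(1+x)g(y)$, which is (2). ∎

For $\lambda\in\mathbb R^d$, define
$$\tau_i=\lambda_i+\big(\text{the $m$-th largest of }\{r_j-\lambda_j:j\ne i\}\big),\qquad P_i=G(\tau_i).$$
Base-arm $i$ is selected exactly when $r_i>\tau_i$, and $\tau_i$ is independent of $r_i$. Thus $P_i$ is the probability of selecting $i$ given the other perturbations, and $\phi_i(\lambda)=\mathbb E_r[P_i]$.

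**Lemma 5.** *For $\lambda\in\mathbb R^d$ and $x\in[0,\infty)^d$,*
$$\phi_i(\lambda)-\phi_i(\lambda+x)\le\alpha x_i\,\mathbb E_r\big[P_i^{1+1/\alpha}\,\mathbf 1\{\tau_i>-x_i\}\big].$$

**Proof.** Replacing $\lambda$ by $\lambda+x$ raises no score, so it raises $\tau_i$ by at most $x_i$. The left side is therefore at most $\mathbb E_r\int_{\tau_i}^{\tau_i+x_i}f(y)\,dy$. The integral vanishes if $\tau_i+x_i\le0$. Its integrand is at most $\alpha G(\tau_i)^{1+1/\alpha}$, by Lemma 4 and because $G$ is nonincreasing. ∎

### 4.2 Regret Decomposition

Let $\beta_t=1/\eta_t$ and $\beta_0=0$. Define the *stability terms* and the *penalty term* by
$$S_{t,i}=\mathbb E_t\big[\hat\ell_{t,i}\big(\phi_i(\eta_t\hat L_t)-\phi_i(\eta_t\hat L_{t+1})\big)\big],\qquad H_t=(\beta_t-\beta_{t-1})\,\mathbb E_t\langle r_t,a_t-a^*\rangle,$$
and put $S_t=\sum_iS_{t,i}$.

**Lemma 6.** $\mathcal R(T)\le\sum_{t=1}^T\mathbb E[S_t+H_t]$.

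**Proof.** Let $\Psi(L,\beta)=\mathbb E_r\max_{a\in\mathcal A}\langle\beta r-L,a-a^*\rangle$. This is finite because $\alpha>1$. It is nonnegative, and $\Psi(\hat L_1,\beta_0)=0$. In each difference below, insert the maximizer of the first term into the second term:
$$\begin{aligned}
\Psi(\hat L_t,\beta_t)-\Psi(\hat L_t,\beta_{t-1})&\le H_t,\\
\Psi(\hat L_{t+1},\beta_t)-\Psi(\hat L_t,\beta_t)&\le-\langle\hat\ell_t,\phi(\eta_t\hat L_{t+1})-a^*\rangle.
\end{aligned}$$
Summing both lines over $t$ gives $\sum_t\langle\hat\ell_t,\phi(\eta_t\hat L_{t+1})-a^*\rangle\le\sum_tH_t$. The lemma follows because $\mathcal R(T)=\mathbb E\sum_t\langle\hat\ell_t,\phi(\eta_t\hat L_t)-a^*\rangle$ by (1). ∎

### 4.3 Stability Term

Apply Lemma 5 with $x=\eta_t\hat\ell_t$, drop the indicator, and use (1) with $n=2$. This gives
$$S_{t,i}\le2\alpha\eta_t\,\frac{\mathbb E_r[P_i^{1+1/\alpha}]}{\mathbb E_r[P_i]}.\tag{3}$$
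The following inequality controls this ratio.

**Lemma 7.** *For every $\lambda\in\mathbb R^d$ and every $i$, we have $\mathbb E_r[P_i^2]\le\frac{2m}{\sigma_i}\,\mathbb E_r[P_i]$.*

**Lemma 8.** $S_t\le\frac{4c\alpha^2}{\alpha-1}\sqrt{md/t}$.

**Proof.** Hölder's inequality gives $\mathbb E_r[P_i^{1+1/\alpha}]\le\mathbb E_r[P_i^2]^{1/\alpha}\,\mathbb E_r[P_i]^{1-1/\alpha}$. By Lemma 7, the ratio in (3) is thus at most $(2m/\sigma_i)^{1/\alpha}$. Summing over the ranks,
$$S_t\le4\alpha\eta_t\,m^{1/\alpha}\sum_{k=1}^dk^{-1/\alpha}\le\frac{4\alpha^2}{\alpha-1}\,\eta_t\,m^{1/\alpha}d^{1-1/\alpha}=\frac{4c\alpha^2}{\alpha-1}\sqrt{\frac{md}t}.\qquad∎$$

### 4.4 Penalty Term

**Lemma 9.** *We have*
$$H_t\le\frac{\alpha}{\alpha-1}\,\frac1{t\eta_t}\sum_{j\notin A^*}w_{t,j}^{1-1/\alpha}\le\frac{\alpha}{c(\alpha-1)}\sqrt{\frac{md}t}.$$

**Proof.** Since $\sqrt t-\sqrt{t-1}\le1/\sqrt t$, we have $0\le\beta_t-\beta_{t-1}\le1/(t\eta_t)$. The perturbations are nonnegative, so $\langle r_t,a_t-a^*\rangle\le\sum_{j\notin A^*}r_{t,j}a_{t,j}$. The event $r_{t,j}a_{t,j}>x$ requires both $a_{t,j}=1$ and $r_{t,j}>x$. Hence
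$$\mathbb E_t[r_{t,j}a_{t,j}]\le\int_0^\infty\min\{w_{t,j},x^{-\alpha}\}\,dx=\frac{\alpha}{\alpha-1}\,w_{t,j}^{1-1/\alpha}.$$
This proves the first inequality. The second follows from concavity, which gives $\sum_{j=1}^dw_{t,j}^{1-1/\alpha}\le m^{1-1/\alpha}d^{1/\alpha}$. ∎

### 4.5 Proof of Theorem 1

Lemmas 8 and 9 give
$$S_t+H_t\le C_0\sqrt{md/t}.\tag{4}$$
The theorem follows from Lemma 6 and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

## 5 Analysis on Stability Term

We now prove Lemma 7. The idea is that, given $P_i>v$, the expected excess of $P_i$ over $v$ is at most $m/\sigma_i$, whatever the level $v$.

**Proof of Lemma 7.** Relabel the base-arms so that $\lambda_1\le\dots\le\lambda_d$ and $\sigma_i=i$. For $i\le m$ the claim follows from $P_i\le1$, so let $i>m$. Since $G$ is nonincreasing, $P_i$ is the $m$-th smallest of the independent variables
$$V_j=G(r_j+\lambda_i-\lambda_j)\in[0,1],\qquad j\ne i.$$

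Fix $v\in(0,1)$. We first claim that for $j<i$, conditionally on $V_j>v$, the excess $V_j-v$ is stochastically dominated by a uniform variable on $[0,1]$. Let $\delta=\lambda_i-\lambda_j\ge0$. For $u\in(v,1)$, define $y_u<y_v$ by $G(y_u)=u$ and $G(y_v)=v$. Whenever $\mathbb P_r(V_j>v)>0$, log-concavity of $F$ gives
$$\mathbb P_r(V_j>u\mid V_j>v)=\frac{F(y_u-\delta)}{F(y_v-\delta)}\le\frac{F(y_u)}{F(y_v)}=\frac{1-u}{1-v}\le1-(u-v).$$
For $u\ge1$ the probability is zero, so the claim holds.

Next, condition on the set $B=\{j\ne i:V_j\le v\}$ and let $b=|B|$. We have $P_i>v$ exactly when $b<m$. In that case, $P_i-v$ is the $(m-b)$-th smallest of the excesses $V_j-v$ with $j\notin B\cup\{i\}$. Given $B$, these variables are independent, and each is conditioned only on its own event $V_j>v$.

At least $i-1-b\ge m-b$ of them have $j<i$. Keep $i-1-b$ of those and discard all the others, which can only increase the $(m-b)$-th smallest value. By the claim, replacing the kept variables by independent uniforms can only increase its mean. The $s$-th smallest of $n$ independent uniforms has mean $s/(n+1)$, so
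$$\mathbb E_r[P_i-v\mid B]\le\frac{m-b}{i-b}\le\frac mi\qquad\text{on }\{b<m\}.$$
Averaging over $B$ yields
$$\mathbb E_r[(P_i-v)_+]\le\frac mi\,\mathbb P_r(P_i>v).$$
Integrating over $v\in(0,1)$ gives $\frac12\mathbb E_r[P_i^2]\le\frac mi\,\mathbb E_r[P_i]$. ∎

## 6 Regret Bound for Stochastic Bandits

The self-bounding technique requires bounds in terms of $w_{t,j}$ for $j\notin A^*$. Lemma 9 already gives one for the penalty term, so only the stability term remains.

### 6.1 Lower Bound on Selection Probabilities

Adding a constant to all coordinates of $\lambda$ changes neither $\phi_i$ nor $\tau_i$. We may therefore normalize $\lambda$ so that
$$\max_{i\in A^*}\lambda_i=0.\tag{5}$$

**Lemma 10.** *Assume (5) and $\sum_{j\notin A^*}\phi_j(\lambda)\le1/4$. Then, for all $j\notin A^*$ and $x\ge0$,*
$$G(\lambda_j-x)\le4(3+x)^\alpha\,\phi_j(\lambda).$$

**Proof.** Choose $k\in A^*$ with $\lambda_k=0$, and let $N=\{j\notin A^*:r_j-\lambda_j>2\}$. The event $\{r_k\le2\}$ is independent of $N$ and has probability at least $1-2^{-\alpha}\ge1/2$.

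Suppose that $r_k\le2$ and $N\ne\emptyset$. Then the highest-scoring member of $N$ can be beaten only by the $m-1$ base-arms in $A^*\setminus\{k\}$, so it is selected. It follows that $\frac12\mathbb P_r(N\ne\emptyset)\le\sum_{j\notin A^*}\phi_j(\lambda)\le\frac14$, that is, $\mathbb P_r(N=\emptyset)\ge\frac12$.

The same observation and independence give
$$\phi_j(\lambda)\ge\tfrac12\,\mathbb P_r(N=\{j\})\ge\tfrac12\,G(\lambda_j+2)\,\mathbb P_r(N=\emptyset)\ge\tfrac14\,G(\lambda_j+2).$$
Finally, $G(\lambda_j-x)\le(3+x)^\alpha G(\lambda_j+2)$ by (2). ∎

### 6.2 Stability of Optimal and Suboptimal Base-Arms

Let $W_t=\sum_{j\notin A^*}w_{t,j}$, which also equals $\sum_{i\in A^*}(1-w_{t,i})$.

**Lemma 11.** *For $t\ge d$,*
$$S_t\le24\alpha\eta_t\sum_{j\notin A^*}w_{t,j}^{1/\alpha}+O\Big(W_t\sqrt{md/t}\Big).$$

**Proof.** If $W_t>1/4$, this follows from Lemma 8. Assume $W_t\le1/4$ and normalize $\lambda=\eta_t\hat L_t$ as in (5), so that Lemma 10 applies.

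*Suboptimal base-arms.* Let $j\notin A^*$. All $m$ members of $A^*$ have nonnegative scores, so $\tau_j\ge\lambda_j$. Lemma 10 with $x=0$ gives $P_j\le G(\lambda_j)\le4\cdot3^\alpha w_{t,j}$, and hence $P_j^{1/\alpha}\le12\,w_{t,j}^{1/\alpha}$. By (3), $S_{t,j}\le24\alpha\eta_t\,w_{t,j}^{1/\alpha}$.

*Optimal base-arms.* Let $i\in A^*$ and $x\ge0$. Since $\lambda_i\le0$, the event $\tau_i>-x$ forces $m$ base-arms other than $i$ to score above $-x$. At least one of them lies outside $A^*$. A union bound and Lemma 10 give
$$\mathbb P_r(\tau_i>-x)\le\sum_{j\notin A^*}G(\lambda_j-x)\le4(3+x)^\alpha\,W_t.$$
Now apply Lemma 5, this time keeping the indicator and using $P_i\le1$:
$$S_{t,i}\le4\alpha\eta_tW_t\;\mathbb E_t\big[\hat\ell_{t,i}^{\,2}\,(3+\eta_t\hat\ell_{t,i})^\alpha\big].$$

For $t\ge d$ we have $\eta_t\le c\sqrt{d/(mt)}\le c$. The expression inside the expectation is thus at most the polynomial $\hat\ell_{t,i}^{\,2}(3+c\hat\ell_{t,i})^{\lceil\alpha\rceil}$. Its expectation is $O(1)$ by (1), because $w_{t,i}\ge1-W_t\ge3/4$. The $m$ optimal base-arms therefore contribute $O(m\eta_tW_t)$ in total, and $m\eta_t\le c\sqrt{md/t}$. ∎

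### 6.3 Proofs of Theorems 2 and 3

The coordinates of $w_t-a^*$ sum to zero, so
$$\langle\mu,w_t-a^*\rangle=\sum_{j\notin A^*}\Delta_jw_{t,j}+\sum_{i\in A^*}(\mu^*-\mu_i)(1-w_{t,i}).$$
The last sum is nonnegative, which gives
$$\mathcal R(T)\ge\mathbb E\Big[\sum_{t=1}^T\sum_{j\notin A^*}\Delta_jw_{t,j}\Big].\tag{6}$$

Put
$$\rho=\frac md,\qquad\gamma=\min\Big\{\frac1\alpha,\,1-\frac1\alpha\Big\}\le\frac12,\qquad\kappa=\frac{1-2\gamma}{2(1-\gamma)}.$$
This $\kappa$ is the exponent in Theorem 3, and $\kappa=0$ when $\alpha=2$.

The terms $\eta_tw^{1/\alpha}$ in Lemma 11 and $w^{1-1/\alpha}/(t\eta_t)$ in Lemma 9 are each a constant multiple of $\sqrt{\rho/t}\,(w/\rho)^p$ for some $p\in[\gamma,1]$. We have $y^p\le y^\gamma+y$ for $y\ge0$, and $\rho^{-1/2}\le\sqrt{md}$. Hence there is $C_1=C_1(\alpha,c)\ge1$ such that, for all $t\ge d$,
$$S_t+H_t\le\frac{C_1}{\sqrt t}\sum_{j\notin A^*}\Big(\rho^{\frac12-\gamma}\,w_{t,j}^\gamma+\sqrt{md}\;w_{t,j}\Big).\tag{7}$$

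Let $t_0=16C_1^2md/\Delta^2$, which is at least $d$. By (4), the rounds $t\le t_0$ contribute at most $2C_0\sqrt{md\,t_0}=8C_0C_1md/\Delta$ to the bound in Lemma 6.

For $t>t_0$, the coefficient of the linear term in (7) satisfies $C_1\sqrt{md/t}\le\Delta_j/4$. For the other term we use
$$aw^\gamma\le bw+a^{\frac1{1-\gamma}}\,b^{-\frac{\gamma}{1-\gamma}}\qquad(a,b>0,\ w\ge0).$$
Here the first summand suffices when $w^{1-\gamma}\ge a/b$, and the second suffices otherwise. Taking $a=C_1\rho^{1/2-\gamma}/\sqrt t$ and $b=\Delta_j/4$, and using $\gamma\le1/2$, we obtain
$$S_t+H_t\le\sum_{j\notin A^*}\Big(\frac{\Delta_jw_{t,j}}2+\frac{4C_1^2\,\rho^\kappa\,t^{\kappa-1}}{\Delta_j^{1-2\kappa}}\Big)\qquad(t>t_0).$$

Insert these bounds into Lemma 6. By (6), the terms $\Delta_jw_{t,j}/2$ contribute at most $\mathcal R(T)/2$. Moving this to the left side gives
$$\mathcal R(T)\le8C_1^2\sum_{j\notin A^*}\frac{\rho^\kappa}{\Delta_j^{1-2\kappa}}\sum_{t=2}^Tt^{\kappa-1}+\frac{16C_0C_1\,md}{\Delta}.$$
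The sum over $t$ is at most $\log T$ when $\kappa=0$, which proves Theorem 2. It is at most $T^\kappa/\kappa$ when $\kappa>0$, which proves Theorem 3. ∎

## 7 Conclusion

We derived the adversarial and stochastic regret bounds of FTPL for $m$-set semi-bandits from the conditional selection probability $P_i$. A bound on its mean excess replaces the recursive analysis of integral ratios, and a union bound replaces the joint analysis of the optimal base-arms. The proof covers both perturbation distributions, all shapes $\alpha>1$ and both resampling schemes, and it reduces the horizon-independent term to $O(md/\Delta)$. We have not treated the matroid extension of Chen and Honda (2026).
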